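# A Short Proof of Local Convergence of the Modified Newton-PAGSOR Method for Nonlinear Systems with Complex Symmetric Jacobian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the local convergence theorem of Ma, Wu and Song for the modified Newton-PAGSOR (MN-PAGSOR) method. As in their theorem, the Jacobian matrix satisfies a Hölder condition with exponent $p$ at the solution, and the inner iteration matrix has norm less than one there. We obtain their convergence radius and a smaller bound for the convergence factor, provided that their lower bound on the number of inner steps holds at every outer step. Their proof also uses this proviso, although their statement imposes the bound only in the limit inferior. A counterexample shows that the proviso cannot be omitted. If the radius is multiplied by $3^{-1/p}$, our argument covers arbitrary positive numbers of inner steps.

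**Keywords** Modified Newton-PAGSOR method · Complex symmetric Jacobian matrix · Inner-outer iteration · Hölder condition · Local convergence

**Mathematics Subject Classification** 65H10 · 65F10

## 1 Introduction

We are concerned with the nonlinear system

$$F(u)=0, \tag{1}$$

where $F\colon\mathbb D\subset\mathbb C^n\to\mathbb C^n$ is defined on an open convex set and has a Jacobian matrix of the form

$$F'(u)=W(u)+\mathrm iT(u).$$

Here $W(u)$ and $T(u)$ are real symmetric, the first positive definite and the second positive semi-definite. The modified Newton method [4] uses each Jacobian matrix twice:

$$u_{k+\frac12}=u_k-F'(u_k)^{-1}F(u_k),\qquad u_{k+1}=u_{k+\frac12}-F'(u_k)^{-1}F(u_{k+\frac12}). \tag{2}$$

For large $n$, the two linear systems in (2) are solved approximately by an inner iteration.

One family of inner solvers descends from the generalized successive overrelaxation (GSOR) method of Bai, Parlett and Wang [3]. It was applied to complex symmetric systems in [10], accelerated in [5] and preconditioned in [6]. Huang et al. [7] combined the last two ideas in the preconditioned accelerated GSOR (PAGSOR) method. Ma, Wu and Song [8] inserted this solver into (2) and gave a local convergence theorem with an explicit radius [8, Theorem 1]. That theorem is our subject.

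The local theory of such inner-outer methods is classical. Ortega and Rheinboldt [9, Sect. 10.3] showed that the linearization at the solution of a Newton step with $l$ inner sweeps is the $l$th power of the inner iteration matrix; see also Sherman [11]. Our error decomposition is a quantitative form of their observation, and we claim no novelty for the asymptotic rate that it gives. Explicit radii were obtained by Bai and Guo [2] for the Newton-HSS method and by Wu and Chen [12] for the modified Newton-HSS method. A related analysis under a Hölder condition is [13], and a correction to the semilocal Newton-HSS theory appears in [1].

The proof in [8], which is the only proof of that theorem known to us, follows the pattern of [2, 12]. It begins with a four-part lemma. It then estimates the two splitting matrices, the inverse of one of them and a difference of iteration matrices, and it treats the two half-steps by separate chains of inequalities. We use two estimates instead. The first is read off from the equation of one inner sweep and needs no bound for the inverse of a perturbed splitting matrix. The second compares a half-step with the exact Newton step and serves for both half-steps. It needs no bound for $\|F\|$.

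Two points in [8] require care.

- The statement bounds the numbers $l_k,m_k$ of inner steps from below only through their limits inferior, whereas the proof applies the bound for every $k$. Read literally, the statement is false. We prove it, with the same radius, in the form used in that proof. We also prove the literal form with the radius multiplied by $3^{-1/p}$.
- In the estimate of $C_\omega(\alpha,\beta,u)-C_\omega(\alpha,\beta,u_*)$ in [8], a term $\alpha K_w$ is replaced by $K_w$. This is not justified when $\alpha>1$. Our argument shows that the printed radius is nevertheless valid.

Section 2 recalls the method, and Sect. 3 contains the proof. The counterexample, which the proof does not use, is in Sect. 4. Section 5 concludes the paper.

## 2 The Modified Newton-PAGSOR (MN-PAGSOR) Method

We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and use the Euclidean norm and its induced matrix norm. The real forms of $F$ and $F'$ are

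$$H(u)=\begin{pmatrix}\operatorname{Re}F(u)\\ \operatorname{Im}F(u)\end{pmatrix},\qquad A(u)=H'(u)=\begin{pmatrix}W(u)&-T(u)\\ T(u)&W(u)\end{pmatrix}.$$

### 2.1 The PAGSOR Iteration Method

Fix $\alpha,\beta,\omega>0$. Suppressing these parameters and the argument $u$, put $\widetilde W=\omega W+T$, $\widetilde T=\omega T-W$ and

$$Z=\begin{pmatrix}\omega I&I\\-I&\omega I\end{pmatrix},\qquad 
B=\begin{pmatrix}\frac1\alpha\widetilde W&O\\ \widetilde T&\frac1\beta\widetilde W\end{pmatrix},\qquad 
C=\begin{pmatrix}\frac{1-\alpha}\alpha\widetilde W&\widetilde T\\ O&\frac{1-\beta}\beta\widetilde W\end{pmatrix}.$$

Then $ZA=B-C$. The PAGSOR method for $Ad=f$ is $Bd_{j+1}=Cd_j+Zf$. Its iteration matrix $Q=B^{-1}C$ satisfies

$$I-Q=B^{-1}ZA. \tag{3}$$

Hence, if $A$ is nonsingular, $l$ sweeps from $d_0=0$ give

$$d_l=\sum_{j=0}^{l-1}Q^jB^{-1}Zf=(I-Q^l)A^{-1}f.$$

### 2.2 The Modified Newton-PAGSOR Method

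A half-step from $y$, with the Jacobian matrix evaluated at $u$ and with $l$ inner sweeps, therefore produces

$$\Phi_l(u,y)=y-\bigl(I-Q(u)^l\bigr)A(u)^{-1}H(y).$$

Given positive integers $l_k,m_k$, the MN-PAGSOR method [8, (27)] is

$$u_{k+\frac12}=\Phi_{l_k}(u_k,u_k),\qquad u_{k+1}=\Phi_{m_k}(u_k,u_{k+\frac12}),\qquad k=0,1,\dots. \tag{4}$$

## 3 Local Convergence of the MN-PAGSOR Method

Let $F(u_*)=0$, and let $F$ be continuously differentiable on the open ball $\mathbb N(u_*,r)\subset\mathbb D$ with center $u_*$ and radius $r$. A subscript $*$ on a matrix denotes its value at $u_*$.

**Assumption 1** The following conditions hold.

(A1) (Boundedness) $\max\{\|W_*\|,\|T_*\|\}\leqslant\delta$ and $\|A_*^{-1}\|\leqslant\gamma$.

(A2) (Hölder condition) For some $p\in(0,1]$, some $K_w,K_t\geqslant0$ and all $u\in\mathbb N(u_*,r)$,

$$\|W(u)-W_*\|\leqslant K_w\|u-u_*\|^p,\qquad \|T(u)-T_*\|\leqslant K_t\|u-u_*\|^p.$$

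(A3) (Inner contraction) $\theta:=\|Q_*\|<1$.

We take $\theta$ and $K:=K_w+K_t$ to be positive, as the formulas of [8] require. Fix $\tau\in(0,\frac{1-\theta}\theta)$ and set

$$q=(\tau+1)\theta<1,\qquad \Delta=\min\{\alpha,\beta\},\qquad \Lambda=\max\{|1-\alpha|,|1-\beta|\},\qquad \kappa=\frac{2\gamma(1+\omega)}{1+\omega^2},$$

$$\Gamma=[(\Lambda\omega+1)+(1+\tau\theta)(\omega+\beta)]K_w+[(\alpha\omega+\Lambda)+(1+\tau\theta)(\beta\omega+1)]K_t.$$

Let $\nu$ be a positive integer with $2\delta\gamma q^\nu<1$. The radii of [8] are given by

$$r_1^p=\frac{\Delta}{\kappa[(\omega+\beta)K_w+(\beta\omega+1)K_t]},\qquad r_2^p=\frac{\tau\theta\Delta}{\kappa\Gamma},\qquad r_3^p=\frac{1-2\delta\gamma q^\nu}{4K\gamma},$$

and the rate function of [8] is

$$g(t^p,l)=\frac{3\gamma Kt^p+2\delta\gamma q^l}{1-\gamma Kt^p}.$$

In all proofs we translate the variable so that $u_*=0$.

**Lemma 1** *Under Assumption 1, let $\|u-u_*\|\leqslant t<r\leqslant r_2$. Then $B(u)$ is nonsingular and*

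$$\|Q(u)\|\leqslant\varphi(t):=\theta+\tau\theta\,(t/r_2)^p\leqslant q.$$

*Proof* Put $a=\omega K_w+K_t$ and $b=K_w+\omega K_t$. By (A2), the matrices $E=\widetilde W(u)-\widetilde W_*$ and $G=\widetilde T(u)-\widetilde T_*$ satisfy $\|E\|\leqslant at^p$ and $\|G\|\leqslant bt^p$. The upper left block of $Q_*$ is $(1-\alpha)I$, so (A3) gives $\alpha<2$. Thus $\min\{1,\alpha\}\geqslant\Delta/2$, and

$$\Gamma=\Lambda a+(K_w+\alpha\omega K_t)+(1+\tau\theta)(a+\beta b)\geqslant(1+\Lambda)a+\tfrac32\Delta b. \tag{5}$$

By (3), $B_*^{-1}=(I-Q_*)A_*^{-1}Z^{-1}$. Since $Z/\sqrt{1+\omega^2}$ is orthogonal, $\|B_*^{-1}\|\leqslant2\gamma/\sqrt{1+\omega^2}\leqslant\kappa$.

Now suppose that $B(u)w=C(u)v$, where $v=(v_1,v_2)$ and $w=(w_1,w_2)$, and let $M=\max\{\|v\|,\|w\|\}$. This equation reads $B_*w=C_*v+R$, where

$$R=\begin{pmatrix}\frac1\alpha E\,[(1-\alpha)v_1-w_1]\\ \frac1\beta E\,[(1-\beta)v_2-w_2]\end{pmatrix}+\begin{pmatrix}Gv_2\\-Gw_1\end{pmatrix}.$$

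By (5) and $\sqrt2<\frac32$,

$$\|R\|\leqslant\Bigl(\frac{1+\Lambda}\Delta a+\sqrt2\,b\Bigr)t^pM\leqslant\frac\Gamma\Delta t^pM,\qquad\text{so}\qquad \|w\|\leqslant\theta\|v\|+\kappa\|R\|\leqslant\varphi(t)M.$$

As $\varphi(t)<1$, this forces $M=\|v\|$, and hence $\|w\|\leqslant\varphi(t)\|v\|$. The case $v=0$ shows that $B(u)$ is nonsingular, and the general case bounds $Q(u)$. ∎

**Lemma 2** *Under Assumption 1, let $\|u-u_*\|,\|y-u_*\|\leqslant t<r\leqslant r_2$ and $\gamma Kt^p<1$. Then, for every integer $l\geqslant1$, the point $\Phi_l(u,y)$ is defined and*

$$\|\Phi_l(u,y)-u_*\|\leqslant h(t,l)\|y-u_*\|,\qquad h(t,l):=\frac{3\gamma Kt^p+\varphi(t)^l}{1-\gamma Kt^p}.$$

*Proof* Write $\xi=\gamma Kt^p$. Separating diagonal and off-diagonal blocks gives $\|A(z)-A_*\|\leqslant Kt^p$ for $\|z\|\leqslant t$. Hence $\|A(u)v\|\geqslant(1-\xi)\|v\|/\gamma$ for all $v$, so $A(u)^{-1}$ exists and has norm at most $\gamma/(1-\xi)$. The error of the exact Newton step is

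$$e:=y-A(u)^{-1}H(y)=A(u)^{-1}\int_0^1\bigl(A(u)-A(sy)\bigr)y\,\mathrm ds,\qquad\text{so}\qquad\|e\|\leqslant\frac{2\xi}{1-\xi}\|y\|.$$

By definition, $\Phi_l(u,y)=Q(u)^ly+(I-Q(u)^l)e$. With $\sigma=\varphi(t)^l<1$, Lemma 1 gives

$$\|\Phi_l(u,y)\|\leqslant\Bigl(\sigma+\frac{2\xi(1+\sigma)}{1-\xi}\Bigr)\|y\|=\frac{\sigma+(2+\sigma)\xi}{1-\xi}\|y\|\leqslant h(t,l)\|y\|.\qquad∎$$

**Theorem 1** *Let Assumption 1 hold with $0<r<r_0:=\min\{r_1,r_2,r_3\}$, where $\tau$ and $\nu$ are as above. Then $\|Q(u)\|\leqslant(\tau+1)\theta<1$ on $\mathbb N(u_*,r)$.*

*Let $u_0\in\mathbb N(u_*,r)$, and let $\{l_k\}$ and $\{m_k\}$ be sequences of positive integers. Put $l_*=\liminf l_k$, $m_*=\liminf m_k$ and $\nu_*=\min\{l_*,m_*\}$. Suppose that either*

(a) *$l_k,m_k\geqslant\nu$ for all $k$, or*

(b) *$\|u_0-u_*\|\leqslant3^{-1/p}r_2$.*

*Then the iterates (4) are well defined, remain in $\mathbb N(u_*,r)$ and converge to $u_*$. Moreover, with the convention $\theta^\infty=q^\infty=0$,*

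$$\limsup_{k\to\infty}\|u_k-u_*\|^{1/k}\leqslant\theta^{\,l_*+m_*}\leqslant g(r_0^p,\nu_*)^2. \tag{6}$$

*Proof* The bound for $Q(u)$ is Lemma 1. Lemma 2 applies for $t<r$, because $\gamma Kr_3^p<\frac14$. The function $h$ increases with $t$ and decreases with $l$. Also $2\delta\gamma\geqslant\|A_*\|\|A_*^{-1}\|\geqslant1$. Put $t_0=\|u_0\|$.

In case (a), let $c=h(t_0,\nu)$. Then $c\leqslant g(t_0^p,\nu)<g(r_3^p,\nu)=1$.

In case (b), let $c=h(t_0,1)$. Since $1+\Lambda\geqslant\alpha\geqslant\Delta$, inequality (5) gives $\tau\theta/r_2^p=\kappa\Gamma/\Delta\geqslant\kappa(a+b)\geqslant2\gamma K$. Therefore

$$\varphi(t_0)+4\gamma Kt_0^p\leqslant\theta+3\tau\theta(t_0/r_2)^p\leqslant q<1,$$

which says that $c<1$.

In either case, Lemma 2 and induction show that every half-step is defined, stays in the closed ball of radius $t_0$, and multiplies the norm of the error by at most $c$. Thus the iterates converge to $0$.

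Finally, fix $t\in(0,r)$ and positive integers $l\leqslant l_*$, $m\leqslant m_*$. For all large $k$, Lemma 2 gives $\|u_{k+1}\|\leqslant h(t,l)h(t,m)\|u_k\|$. Hence $\limsup\|u_k\|^{1/k}\leqslant h(t,l)h(t,m)$, and the right side tends to $\theta^{l+m}$ as $t\to0$. This proves the first inequality in (6). The second holds because $g(r_0^p,\nu_*)\geqslant2\delta\gamma q^{\nu_*}\geqslant\theta^{\nu_*}$. ∎

**Remark 1** Case (a) with $\nu=\nu_*$ is Theorem 1 of [8] in the form used in its proof, where $g(\|u_k-u_*\|^p,l_k)\leqslant g(r_0^p,\nu_*)$ is invoked for every $k$. The condition on $\nu_*$ is written there as $\nu_*>-\lceil\ln(2\delta\gamma)/\ln q\rceil$, the bracket being defined as rounding upward. For an integer, this is equivalent to $2\delta\gamma q^{\nu_*}<1$. The further hypothesis of [8],

$$0<\alpha\beta<\alpha+1<\alpha\beta\,\frac{1-\rho(\widetilde W_*^{-1}\widetilde T_*)}2+2, \tag{7}$$

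where $\rho$ is the spectral radius, is not needed once (A3) holds.

**Remark 2** For arbitrary sequences with $\nu_*\geqslant\nu$, there is a $k_0$ such that $l_k,m_k\geqslant\nu$ for $k\geqslant k_0$. If $u_{k_0}$ is defined and lies in $\mathbb N(u_*,r)$, case (a) applies from that index on and gives convergence and (6). So the literal statement of [8] can fail only if one of the finitely many early steps leaves the ball.

## 4 A Counterexample

We show that an early step can leave the ball, and even the domain of $F$, while all the printed hypotheses of [8, Theorem 1] hold.

**Example 1** Let $n=1$, $u_*=0$, $r=1$ and $\mathbb D=\mathbb N(0,1)$. For $L>0$, put $\lambda=1-\mathrm e^{-L}$ and define $F$ by

$$F(0)=0,\qquad F'(u)=4+3\mathrm i+\frac{\log(1+\mathrm i\lambda u)}{7L},$$

with the principal logarithm. For $|u|<1$,

$$|\log(1+\mathrm i\lambda u)|\leqslant|u|\sum_{j\geqslant1}\frac{\lambda^j}j=L|u|,\qquad|\arg(1+\mathrm i\lambda u)|\leqslant\arcsin|u|\leqslant\frac\pi2|u|.$$

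Thus $W$ and $T$ are positive on $\mathbb D$, and (A1) and (A2) hold with

$$\delta=4,\qquad\gamma=\tfrac15,\qquad p=1,\qquad K_w=\tfrac17,\qquad K_t=\tfrac\pi{14L}.$$

Choose $\alpha=\beta=1$, $\omega=L$ and $\tau=0.065$. Let $l_0=1$, and let all other $l_k$ and all $m_k$ equal $1000$. Take $\nu=\nu_*=1000$. All limits below are for $L\to\infty$.

We first check the remaining hypotheses. With $\mu=\widetilde T_*/\widetilde W_*=(3L-4)/(4L+3)\to\frac34$, we have

$$Q_*=\begin{pmatrix}0&\mu\\0&-\mu^2\end{pmatrix},\qquad\theta=|\mu|\sqrt{1+\mu^2}\to\frac{15}{16},\qquad\tau\theta\to\frac{39}{640},\qquad q\to\frac{639}{640}.$$

Hence $2\delta\gamma q^\nu\to\frac85\bigl(\frac{639}{640}\bigr)^{1000}<0.34$. Since $\Delta=1$, $\Lambda=0$ and $K_t\to0$,

$$r_1\to\frac{35}2,\qquad r_2\to\frac{35}2\cdot\frac{39}{679}=\frac{195}{194},\qquad\lim r_3>5.$$

So for large $L$, conditions (A3) and (7) hold, $\tau$ and $\nu$ are admissible, and $r=1<r_0$.

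Now start from $u_0=\mathrm i\lambda\in\mathbb N(0,1)$. Since $\log(1-\lambda^2)=-L+\log(1+\lambda)$ and $\int_0^1|\log(1-s)|\,\mathrm ds=1$,

$$F'(u_0)\to\frac{27}7+3\mathrm i,\qquad F(u_0)=(4+3\mathrm i)\mathrm i\lambda+\frac{\mathrm i}{7L}\int_0^\lambda\log(1-\lambda s)\,\mathrm ds\to-3+4\mathrm i.$$

Because $l_0=1$, we have $u_{\frac12}=u_0-B(u_0)^{-1}ZH(u_0)$. Dividing both $B(u_0)$ and $Z$ by $\omega$, we find

$$u_{\frac12}\to\begin{pmatrix}0\\1\end{pmatrix}-\begin{pmatrix}27/7&0\\3&27/7\end{pmatrix}^{-1}\begin{pmatrix}-3\\4\end{pmatrix}=\frac1{81}\begin{pmatrix}63\\-52\end{pmatrix}.$$

The squared norm of this limit is $6673/6561>1$. For large $L$, therefore, $u_{\frac12}\notin\mathbb D$ and $u_1$ is undefined.

The relative linear residual of this inner solve tends to $133/135<1$, so the step passes the residual test of [8, Algorithm 2] with a suitable forcing term.

Nor can the failure be avoided in general by enlarging $\mathbb D$. For a fixed large $L$, add $\eta\sum_{j\geqslant1}2^{-j}u^{2^j}$ to $F'$, and add $\eta$ to $K_w$ and $K_t$. For small $\eta>0$, the hypotheses still hold and $\|u_{\frac12}\|>1$. By Hadamard's gap theorem, the unit circle is now a natural boundary of $F$.

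## 5 Conclusion

Under Assumption 1, local convergence of the MN-PAGSOR method follows from one estimate for an inner sweep and one for a half-step. The radius of Ma, Wu and Song is valid when their lower bound on the number of inner steps holds at every outer step, and $3^{-1/p}$ times that radius is valid for arbitrary positive numbers of inner steps. In both cases the convergence factor is at most $\theta^{l_*+m_*}$. Example 1 shows that some reduction of the radius is necessary in the second case. We do not claim that the factor $3^{-1/p}$ is optimal.
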